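# The Linear Programming Bound for Preferent Compressions Is Tight up to a Constant at Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk certificate for a preferent (stable) compression assigns a threshold to each possible size of the compressed set. Campi and Garatti bound the probability that such a certificate fails by the value of a linear program. This bound is known to be tight for thresholds that solve a calibration equation. For other thresholds, the order-statistics examples behind those results can miss it by a factor of order $\sqrt N$. We prove that the bound is tight up to an absolute constant for *every* sample size and *every* threshold function, and that the constant cannot be one. Constant-factor tightness also holds for two-sided certificates under non-associativity. It follows that every valid upper certificate is dominated by a weighted Campi–Garatti bound whose failure probability is at most a constant factor larger. For a single risk level, the worst case is the Chernoff bound up to a constant, rather than the binomial tail.

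## 1 Introduction

Sample compression [9] certifies a data-driven decision by counting the samples needed to reconstruct it. The strongest certificates of this kind require *preference*, also called stability [1, 3, 6]. The user fixes a threshold $\varepsilon_k$ for each $k$. If the $N$ samples compress to $k$, the user asserts that a fresh sample changes the compression with probability at most $\varepsilon_k$.

The choice of thresholds matters. One may want sharper guarantees at the sizes one expects to see, or a better rate in $N$ [5]. For any choice, Campi and Garatti [3, 5] bound the probability of a false assertion by the value of a linear program.

Two recent works give lower bounds. Paccagnan and Tirlea [10] show, using order statistics, that the bound is exact for the particular thresholds of [3, Thm 4]. Calafiore [2] finds the exact worst case for all nondecreasing thresholds within the class of *ordered* rules, which includes scenario programs. His value equals that of the linear program precisely when the thresholds solve a calibration equation with nonnegative weights. He also shows, by a cyclic example, that it can be exceeded without ordering. This leaves the following question.

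<p align="center"><i>For arbitrary thresholds, does preference imply a substantially better bound than the linear program?</i></p>

We show that it does not: the linear program gives the worst-case failure probability within an absolute constant. The result extends to certificates of any shape, including two-sided ones.

The proof has two ingredients. The first is a compression that puts constant probability on one prescribed pair of size and probability of change, at a suitable sample size. The second is a way of merging such compressions, which realizes any solution of the dual program up to a constant factor.

Our building blocks are continuous analogues of Tuza's weakly cross-intersecting set pairs [11]. In that setting, Király, Nagy, Pálvölgyi and Visontai [8] used a cyclic construction to beat ordered families by a factor close to two.

**Organization.** Section 2 gives the definitions and the known upper bound. Section 3 states our results, describes the construction and sketches the argument. Section 4 contains the proof. A combinatorial lemma and the remaining short proofs are in the appendices.

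## 2 Preliminaries: Compression, Preference, and Failure Probabilities

Samples $\mathbf z_1,\mathbf z_2,\dots$ are i.i.d., and $\mathbf D_m$ is the multiset of the first $m$ of them. Unions and inclusions of datasets respect multiplicities, and all random quantities are assumed measurable. We fix $N\ge1$ and write
$$b_m(k,v)=\binom mk v^k(1-v)^{m-k},\qquad \psi(k,t)=e^{-t}\,\frac{t^k}{k!},$$
with $b_m(k,v)=0$ for $m<k$.

### 2.1 Compression maps

The following notions are from [3].

**Definition 1 (Preferent compression).** A *compression* maps every finite multiset $U$ to some $c(U)\subseteq U$. It is *preferent* if $c(U)\subseteq V\subseteq U$ implies $c(V)=c(U)$.

**Definition 2 (Probability of change).** For a fresh sample $\mathbf z$, let $\phi(U)=\mathbb P\{c(c(U)\cup\{\mathbf z\})\ne c(U)\}$.

**Definition 3 (Non-associativity).** A compression is *non-associative* if, for all $m>n\ge0$, the equalities $c(\mathbf D_n\cup\{\mathbf z_i\})=c(\mathbf D_n)$ for $n<i\le m$ almost surely imply $c(\mathbf D_m)=c(\mathbf D_n)$.

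### 2.2 Failure probability and existing bounds

For $\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)\in[0,1]^{N+1}$, the worst-case failure probability is
$$\Delta(\varepsilon)=\sup_{\mathbb P,\ c\text{ preferent}}\mathbb P\{\phi(\mathbf D_N)>\varepsilon_{|c(\mathbf D_N)|}\}.$$
Say that weights $\lambda_m\ge0$ *cover* the pair $(k,v)$ if
$$\sum_m\lambda_m\,b_m(k,v)\ \ge\ b_N(k,v).\tag{1}$$
Let $\Lambda(\varepsilon)$ be the least total of weights $\lambda_0,\dots,\lambda_N$ covering every pair with $0\le k\le N$ and $\varepsilon_k<v\le1$. The choice $\lambda_N=1$ shows that $\Lambda(\varepsilon)\le1$.

**Proposition 1** ([3], in the form of [5, Thm 5]). *For every $\varepsilon$, we have $\Delta(\varepsilon)\le\Lambda(\varepsilon)$.*

Weights $\lambda_0,\dots,\lambda_{N-1}\ge0$ of total less than one define a *weighted bound* $\varepsilon^\lambda$. Here $\varepsilon_k^\lambda$ is the root $v\in(0,1)$ of
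$$\sum_{m=k}^{N-1}\lambda_m\frac{\binom mk}{\binom Nk}(1-v)^{m-N}=1,\tag{2}$$
and $\varepsilon^\lambda_k=1$ if the sum is identically zero. Proposition 1 gives $\Delta(\varepsilon^\lambda)\le\sum_m\lambda_m$. The main theorem of [10] is that equality holds when $\lambda_m=\delta/N$ for all $m<N$.

## 3 Main result: the linear program is tight at every threshold

**Theorem 1.** *There is an absolute constant $C$ such that, for every $N\ge1$ and every $\varepsilon\in[0,1]^{N+1}$,*
$$\frac{\Lambda(\varepsilon)}{C}\ \le\ \Delta(\varepsilon)\ \le\ \Lambda(\varepsilon).$$

No monotonicity or regularity of $\varepsilon$ is required, and the failure probability may be arbitrarily small.

We deduce Theorem 1 from a statement about certificates of any shape. Let $E\subseteq\{0,\dots,N\}\times(0,1]$ be a Borel set of pairs at which a certificate is false. Define
$$\Delta^\circ(E)=\sup\mathbb P\{(|c(\mathbf D_N)|,\phi(\mathbf D_N))\in E\},$$
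where the supremum is over atomless distributions and preferent, non-associative compressions. These are the hypotheses of the two-sided bound in [3]. Let $\Lambda^\circ(E)$ be the infimum of $\sum_{m\ge0}\lambda_m$ over infinite sequences of weights covering every pair in $E$.

**Theorem 2.** *With the same constant, $\Lambda^\circ(E)/C\le\Delta^\circ(E)\le\Lambda^\circ(E)$ for all $N$ and $E$.*

The first consequence is that, up to the constant, weighted bounds are the only upper certificates one needs.

**Corollary 3.** *If $\Delta(\varepsilon)\le\delta<1/C$, then there is a weighted bound with $\sum_m\lambda_m\le C\delta$ and $\varepsilon_k^\lambda\le\varepsilon_k$ for all $k$.*

The second concerns a single risk level. Write $\mathrm{kl}(a\|u)=a\ln\frac au+(1-a)\ln\frac{1-a}{1-u}$.

**Corollary 4.** *For an integer $\kappa\ge1$ and $\kappa/N\le u\le1/2$,*
$$C^{-1}e^{-N\,\mathrm{kl}(\kappa/N\|u)}\le\sup_{\mathbb P,\ c\text{ preferent}}\mathbb P\{|c(\mathbf D_N)|\le\kappa,\ \phi(\mathbf D_N)>u\}\le e^{-N\,\mathrm{kl}(\kappa/N\|u)}.$$

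For ordered rules the corresponding worst case is $\sum_{k\le\kappa}b_N(k,u)$ [2, Thm 1]. At $\kappa=N/4$ and $u=1/2$ this is smaller by a factor of order $\sqrt N$. Theorem 1 therefore cannot be proved with order statistics, or with any ordered rule.

**Remark 5.** Exact tightness does not extend to all thresholds: Appendix C shows that $C\ge e/2$. Our proof gives $C<2^{2307}$, so the theorems determine the order of the failure probability but give no useful numerical estimate. We do not know the best constant.

All our examples use the uniform distribution on $[0,1)$ and have the following form.

**Construction 6.** A *cell* is a pair $(T,B)$, where $B\subset[0,\infty)$ is a nonempty finite union of bounded half-open intervals and $T\subset B$ is a finite set. Its *count* is $|T|$, its *length* is the Lebesgue measure $|B|$, and its *type* is $(|T|,|B|)$. The cell *fits* a multiset $U$ if the part of $U$ lying in $B$ is exactly $T$.

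A *packing* is a measurable family of cells, using finitely many sets $B$, no two of which fit the same multiset. Given a packing $\mathcal S$ in $[0,1)$, define
$$c_{\mathcal S}(U)=\begin{cases}T&\text{if some }(T,B)\in\mathcal S\text{ fits }U,\\ U&\text{otherwise.}\end{cases}$$

If all cells of a packing have type $(k,v)$, its *gain* is
$$g=\sum_B\mathbb P\{(\{\xi_1,\dots,\xi_k\},B)\in\mathcal S\},$$
where the $\xi_i$ are independent and uniform in $B$. The gain is invariant under translations and dilations. Conditioning on the number of points in each $B$ gives
$$\mathbb P\{\text{a cell fits }\mathbf D_m\}=g\,b_m(k,v),\qquad \mathbb P\{\text{a cell fits }\Pi_\theta\}=g\,\psi(k,\theta v).\tag{3}$$
The first identity is for packings in $[0,1)$. In the second, $\Pi_\theta$ is a Poisson process of intensity $\theta$.

**Proof sketch.** A single set $B$ gives gain at most one, while (3) allows gain of order $\sqrt k$. We first attain this order by induction over scales. Many blocks are built from a packing at the previous scale, and each new cell leaves one block unread. Two choices of the unread block can conflict only if the two blocks have the same type. A labelling with few labels separates these conflicts, so most of the benefit of the choice is retained.

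Next, a solution of the dual program prescribes gains for several types, subject to the probabilities in (3) summing to at most one for every $m$. We thin the corresponding packings at random and merge them. The dual constraints are what keep the overlaps small. Duality then gives the theorems.

## 4 Proof of the main result

### 4.1 Packings with gain of order $\sqrt k$

**Proposition 2.** *Let $\gamma=2^{-2291}$. For every $k\ge0$ there is a packing of type $(k,1)$ in $[0,2)$ with gain at least $\gamma\sqrt{k+1}$.*

The proof uses the following lemma, proved in Appendix A. A *punctured word* consists of a position $R\in\{0,\dots,2^d-1\}$ and a letter at each of the other positions, with no letter used more than three times. Letters come from a totally ordered alphabet.

**Lemma 7.** *Punctured words can be labelled with $2d^2$ labels so that the following holds. If two punctured words arise from one full word by deleting different occurrences of the same letter, then their labels differ.*

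Fix $p=2^{-888}$, $L=2^{900}$, $d=1000$, $M=2^d$ and $Q=128\sqrt{ML}$. These constants satisfy
$$\ln(1/p)+2\le\sqrt L,\quad 2Me^{-pL/2}\le\tfrac14,\quad M^4p^3\le L^{3/2},\quad 10240\,d^2pL^{3/2}\le\sqrt M.\tag{4}$$
Probabilities in this subsection refer to $\Pi_1$. The *mass* $\mu$ of a family of cells is the expected number of its cells that fit $\Pi_1$.

Call an integer $h\ge1$ *good* if there are integers $k_0\ge1$ and $1\le v\le h^2$, and packings $\mathcal S_k$ of type $(k,v)$ in $[0,h^2)$ for $k_0\le k<k_0+h$, such that
$$\sum_k\mu(\mathcal S_k)\ge ph.\tag{5}$$
The cells $(\{z\},[0,1))$ have total mass $1/e$, so $h=1$ is good. Steps 1–4 show that if $h$ is good, then so is $Qh$. Step 5 deduces the proposition.

**Step 1: normalization.** Keep only the cells with $\min T\le t$. The mass is continuous in $t$, so we may assume equality in (5).

Some $k$ has $\mu(\mathcal S_k)\ge p$, and then (3) gives $p\,\theta^ke^{-(\theta-1)v}\le1$ for all $\theta>0$. Take $\theta=e^{\pm1/h}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives $|k-v|\le h(\ln(1/p)+1)$. By (4),
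$$|k'-v|\le h\sqrt L\qquad\text{for all }k_0\le k'<k_0+h.\tag{6}$$

**Step 2: one block.** A *block* is a translate of $[0,5Lh^2)$. Let $n(t)$ be the number of points in its initial segment $[0,t)$, and put $t_j=2(L+j)h^2-v$ for $1\le j\le L$.

Given a residue $r$ modulo $h$, run trials $j=1,\dots,L$ in order. In trial $j$, let $k_j\in[k_0,k_0+h)$ be the integer with $n(t_j)+k_j\equiv r\pmod h$. The trial succeeds if a cell $(T',B')$ of $\mathcal S_{k_j}$, translated by $t_j$, fits the points. At the first success, say $j=J$, output $B=[0,t_J)\cup B'$ together with the points in $B$.

Let $\mathcal T_r$ be the family of cells that can be output. All earlier trials take place in $[0,t_J)$, so the procedure returns a given cell on every input that the cell fits. Hence $\mathcal T_r$ is a packing. Its counts are positive and congruent to $r$. Its lengths have the form $2(L+J)h^2\in(2Lh^2,4Lh^2]$. We need three further properties.

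(a) *The procedure succeeds with probability at least $1-e^{-pL/2}\ge1/2$.* The number of points in $[t_j-h^2,t_j)$ is Poisson with mean $h^2$, and is independent of everything to its left, including all earlier trials. By Fourier inversion and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, each residue modulo $h$ has probability at least
$$\frac1h\Big(1-2\sum_{i\ge1}e^{-8i^2}\Big)\ge\frac1{2h}.$$
By (5), trial $j$ succeeds with conditional probability at least $p/2$.

(b) *Given success, each type has probability at most $p/\sqrt L$.* A type determines $J=j$ and a count $q$. Since $t_j\ge2Lh^2$ is an integer, the unconditional probability of this type is at most
$$\sum_k\psi(q-k,t_j)\,\mu(\mathcal S_k)\le\frac{ph}{\sqrt{2\pi t_j}}\le\frac p{2\sqrt L},$$
where terms with $k>q$ are zero. Now use (a).

(c) *Given success, the excess, defined as count minus length, has $L^2$ norm at most $8h\sqrt L$.* The excess equals $(n(t_J)-t_J)+(k_J-v)$. Doob's inequality gives $\mathbb E\sup_{t\le5Lh^2}(n(t)-t)^2\le20Lh^2$. By (a), the first term has conditional norm at most $h\sqrt{40L}$. The second is bounded by (6).

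**Step 3: leaving one block unread.** Place $M$ *main* blocks and $\sqrt M$ *extra* blocks disjointly in $[0,10MLh^2)$. Choose a residue $r$, a main block $R$, and an integer $1\le a\le\sqrt M$. Use $\mathcal T_r$ in the first extra block and $\mathcal T_0$ in every other block.

An *$(r,R,a)$-cell* is a union of one cell from each main block other than $R$ and one cell from each of the first $a$ extra blocks. We require that no type occur more than three times in the main blocks. Order types lexicographically. The types in the main blocks then form a punctured word, and we give the cell its label from Lemma 7.

We claim that, as $(r,R,a)$ varies, *the cells with a given type and a given label form a packing*. Suppose two distinct cells of the same type, with parameters $(r,R,a)$ and $(r',R',a')$, fit one multiset.

- Their counts agree, so $r=r'$. They therefore coincide on every block used by both.
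- Their lengths in the main blocks differ by less than $2Lh^2$, while each extra block contributes more than $2Lh^2$. Hence $a=a'$.
- Since the cells are distinct, $R\ne R'$. Since their types agree, the type of the first cell in block $R'$ equals that of the second in block $R$.

By Lemma 7 the labels differ, which proves the claim.

**Step 4: the total mass.** Fix $(r,R,a)$. By (a) and (4), the procedure succeeds in all the blocks used with probability at least $3/4$. Condition on this event; the blocks remain independent.

Let $V$ and $X$ be the total length and total excess. Let $\bar V$ and $\bar X$ be the expected contributions of the $M-1$ main blocks, which do not depend on $(r,R,a)$. We use independence for the main blocks and the triangle inequality for the extra blocks. Together with (c) and the range of the lengths, this gives
$$\|V-\bar V\|_2\le5\sqrt M\,Lh^2,\qquad\|X-\bar X\|_2\le16h\sqrt{ML}.$$
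By Chebyshev's inequality, with probability at least $7/8$ both
$$|V-\bar V|<20\sqrt M\,Lh^2\qquad\text{and}\qquad|X-\bar X|<Qh/2.\tag{7}$$
By (b) and (4), four main blocks share a type with probability at most $\binom M4(p/\sqrt L)^3\le1/24$. Thus the $(r,R,a)$-cells satisfying (7) have mass at least $\frac34\cdot\frac56>\frac12$.

There are $hM^{3/2}$ triples $(r,R,a)$, and different triples give different cells. Lengths are multiples of $2h^2$, so (7) allows at most $20\sqrt M\,L$ of them. There are $2d^2$ labels. Hence some length and label together carry mass at least
$$\frac{hM^{3/2}/2}{40\,d^2\sqrt M\,L}=\frac{hM}{80\,d^2L}\ge pQh,$$
where the last step is (4).

By (7), the counts of these cells lie among $Qh$ consecutive positive integers. For each count the cells form a packing, by Step 3. They all lie in $[0,(Qh)^2)$. Therefore $Qh$ is good, and by induction so is every power of $Q$.

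**Step 5: an arbitrary count.** Note that $\gamma=p^{3/2}/(4Q)$. If $k<2/p$, take all cells of count $k$ with $B=[0,1)$. Their gain is $1\ge\gamma\sqrt{k+1}$.

Otherwise, let $h$ be the largest power of $Q$ with $2h^2\le pk$, and take packings satisfying (5). One of them has mass at least $p$. Markov's inequality for the number of points in $[0,h^2)$ then gives $k_0\le h^2/p\le k/2$. Put $t=k-k_0\ge h^2$.

For each $0\le i<h$, join the interval $[0,t)$, holding any $t-i$ points, to a cell of $\mathcal S_{k_0+i}$ translated by $t$. The number of points in $[0,t)$ determines $i$. These cells therefore form a packing of type $(k,t+v)$ in $[0,2(t+v))$. Since
$$\frac{\psi(t-i,t)}{\psi(t,t)}=\prod_{l=0}^{i-1}\Big(1-\frac lt\Big)\ge\frac12,$$
its mass is at least $\psi(t,t)\,ph/2$.

The sequence $\psi(n,n)$ decreases, so $\psi(k,t+v)\le\psi(k,k)\le\psi(t,t)$. By (3), the gain is at least $ph/2$. Maximality of $h$ gives $h\ge\sqrt{pk/2}/Q$, so the gain is at least $\gamma\sqrt{k+1}$. Dilating to length one proves Proposition 2. ∎

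### 4.2 Proof of Theorems 1 and 2

Set $\eta=\gamma/10^4$ and $C=6/\eta$. The proof has three parts.

(i) We check the properties of Construction 6.

(ii) We realize every finitely supported dual solution within a factor $C$.

(iii) We conclude by duality.

**Part (i).** Suppose $(T,B)\in\mathcal S$ fits $U$. Then it fits every $V$ with $T\subseteq V\subseteq U$, so $c_{\mathcal S}(V)=T$. If no cell fits $U$, then $c_{\mathcal S}(U)=U$ and there is nothing to check. Thus $c_{\mathcal S}$ is preferent.

For such a cell and such $V$, we have
$$c_{\mathcal S}(V\cup\{z\})=T\iff z\notin B.$$
Indeed, if $z\notin B$ the cell still fits. If $z\in B$, the output $T$ would require a second cell $(T,B')$, and both cells would fit $T$.

It follows that $\phi(U)=|B|$. Moreover, points that separately leave the compression unchanged lie outside $B$, so they also leave it unchanged jointly. If no cell fits $U$, then no cell has point set $U$, so every added point changes the compression. Hence $c_{\mathcal S}$ is non-associative, and *whenever a cell fits $U$, its type is $(|c_{\mathcal S}(U)|,\phi(U))$*.

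**Part (ii).** Take finitely many distinct types $(k_i,v_i)$ with $0<v_i<1$, and numbers $y_i\ge0$ such that
$$\sum_iy_i\,b_m(k_i,v_i)\le1\qquad\text{for all }m\ge0.\tag{8}$$
We construct a packing in $[0,1)$, using only these types, for which
$$\mathbb P\{\text{a cell fits }\mathbf D_N\}\ge C^{-1}\sum_iy_i\,b_N(k_i,v_i).\tag{9}$$

*One type.* We drop the index $i$ for now. Let $s_j=2^j/(1+2^j)$ for $j\in\mathbb Z$, and say that $(k,v)$ has *scale* $j$ if $s_{j+1}\le v<s_{j+2}$. Put
$$s=s_j,\qquad w=\frac{v(1-v)}2,\qquad\sigma=\sqrt{1+k(1-v)}.$$
Comparing the odds $x/(1-x)$ gives $\frac v{4-3v}\le s\le\frac v{2-v}$ and $s_{j+3}\ge\frac{2v}{1+v}$. Therefore
$$s\le v-w,\qquad v+w\le s_{j+3},\qquad \frac vs\le4-3v,\qquad1-s\le4(1-v).\tag{10}$$

For each $0\le k'\le k$, map the packing of Proposition 2 with count $k'$ into $[v-w,v+w)$ by $x\mapsto v-w+wx$. Join each of its cells to the interval $[0,v-w)$, holding any $k-k'$ points. Retain the cells whose number $n$ of points in $[0,s)$ belongs to
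$$W=\{n\ge0:\ |nv/s-k|\le4\sigma\}.$$
The result is a packing $\mathcal A$ of type $(k,v)$ whose cells satisfy
$$[0,s_j)\subseteq B\subseteq[0,s_{j+3}).\tag{11}$$

To estimate its gain $g$, draw $k$ uniform points in $[0,v)$. Let $\mathbf n$ count those in $[0,s)$, and let $\mathbf k'$ count those in $[v-w,v)$. Then
$$g\ge\gamma\,\mathbb E\big[\sqrt{1+\mathbf k'}\;\mathbf 1\{\mathbf n\in W\}\big].$$
The variable $\mathbf nv/s$ has mean $k$ and variance $k(v/s-1)\le3\sigma^2$. Hence $\mathbb P\{\mathbf n\notin W\}\le1/4$.

The variable $\mathbf k'$ is binomial with mean $(\sigma^2-1)/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [7]. On that event $1+\mathbf k'\ge\sigma^2/3$. Consequently,
$$g\ge\gamma\sigma/8.\tag{12}$$

Next, $m\mapsto v\,b_m(k,v)$ is the law of the number of Bernoulli$(v)$ trials preceding success number $k+1$. Its mean is $k/v+(1-v)/v$, and its variance is at most $\sigma^2/v^2$. Chebyshev's inequality gives
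$$\sum_{m:\ |m-k/v|\le3\sigma/v}b_m(k,v)\ge\frac3{4v}.\tag{13}$$
This sum has at most $7\sigma/v$ terms. By (12), some $m$ therefore satisfies
$$g\,b_m(k,v)\ge\gamma/80\ge2\eta.\tag{14}$$

We now restore the index, writing $\mathcal A_i,g_i,\sigma_i,W_i$, and put $\rho_i=\eta y_i/g_i$.

*Types of the same scale.* Let $I(j,n)$ be the set of indices of scale $j$ with $n\in W_i$. We claim that
$$\sum_{i\in I(j,n)}\rho_i\le1.\tag{15}$$
Write $s=s_j$ and $\tau=\sqrt{1+n(1-s)}$. For $i\in I(j,n)$, we have $k_i\le4n+4\sigma_i$ and $n\le k_i+4\sigma_i$. With (10), these give $\sigma_i^2\le4\tau^2+4\sigma_i$ and $\tau^2\le8\sigma_i^2$. Thus $\tau/3\le\sigma_i\le5\tau$.

Also $|k_i/v_i-n/s|\le4\sigma_i/v_i$. The range of summation in (13) is therefore contained in $\{m\ge0:|m-n/s|\le35\tau/s\}$, which has at most $71\tau/s$ elements. Summing (8) over this set and using $v_i\le4s$ yields
$$\frac3{16s}\sum_{i\in I(j,n)}y_i\le\frac{71\tau}s.$$
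Hence $\sum_{I(j,n)}y_i\le380\tau$. By (12), $g_i\ge\gamma\tau/24$, so the sum in (15) is at most $9120\,\eta/\gamma\le1$.

Independently for each $(j,n)$, select at most one index of $I(j,n)$, choosing $i$ with probability $\rho_i$. *Keep* a cell of $\mathcal A_i$ if $i$ is selected at $(j,n)$, where $j$ is its scale and $n$ its number of points in $[0,s_j)$. Each cell of $\mathcal A_i$ is kept with probability $\rho_i$.

Two kept cells of the same scale that fit one multiset have the same $n$. They therefore belong to the same $\mathcal A_i$, and so coincide.

*Types of different scales.* Discard a kept cell $(T,B)$ of scale $j$ if some kept cell $(T',B')$ of scale at most $j-3$ fits $T$. By (11) we have $B'\subseteq B$. So, whenever $(T,B)$ fits $U$, the cell $(T',B')$ fits $U$ if and only if it fits $T$. The surviving cells with scales in any one residue class modulo three therefore form a packing.

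Let $\bar g_i$ be the expected gain of the survivors in $\mathcal A_i$. Let $j$ be the scale of $i$, and choose $m$ as in (14). Draw $\mathbf D_m$ independently of the selections. By (3) and (8), the probability that some kept cell of scale at most $j-3$ fits $\mathbf D_m$ is at most
$$\sum_l\rho_l\,g_l\,b_m(k_l,v_l)\le\eta.$$
The selections at scale $j$ are independent of $\mathbf D_m$ and of the selections at other scales. Hence
$$\bar g_i\,b_m(k_i,v_i)\ge\rho_i\big(g_i\,b_m(k_i,v_i)-\eta\big)\ge\tfrac12\,\rho_i\,g_i\,b_m(k_i,v_i).$$
That is, $\bar g_i\ge\eta y_i/2$.

Gains do not depend on the sample size. By (3), the expected number of survivors that fit $\mathbf D_N$ is thus at least $\frac\eta2\sum_iy_ib_N(k_i,v_i)$. Some outcome of the selections attains this average, and one residue class carries at least a third of it. This proves (9).

**Part (iii).** We begin with the upper bound in Theorem 2, which is the counting argument of [3, 10]. By preference and non-associativity, almost surely $c(\mathbf D_m)=\mathbf D_k$ holds if and only if
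$$c(\mathbf D_k)=\mathbf D_k\quad\text{and}\quad c(\mathbf D_k\cup\{\mathbf z_i\})=\mathbf D_k\ \text{ for all }k<i\le m.$$
On this event $\phi(\mathbf D_m)=\phi(\mathbf D_k)$. Define $F_k(A)=\mathbb P\{c(\mathbf D_k)=\mathbf D_k,\ \phi(\mathbf D_k)\in A\}$. The samples are exchangeable and almost surely distinct, so for every $m$,
$$\mathbb P\{(|c(\mathbf D_m)|,\phi(\mathbf D_m))\in E\}=\sum_{k=0}^N\int_{\{v:\,(k,v)\in E\}}b_m(k,v)\,v^{-k}\,dF_k(v).$$
Each of these quantities is at most one. Integrating (1) gives $\Delta^\circ(E)\le\Lambda^\circ(E)$.

We turn to the lower bound. If $(N,1)\in E$, the identity compression gives $\Delta^\circ(E)=1\ge\Lambda^\circ(E)$. The pairs $(k,1)$ with $k<N$ are covered by any weights. It remains to cover the pairs of $E$ with $v<1$.

Let $\mathcal K$ be the set of nonnegative sequences with total at most $C\Delta^\circ(E)$. It is convex, and compact in the product topology. The left side of (1) is continuous on $\mathcal K$, because $b_m(k,v)\to0$ as $m\to\infty$. It therefore suffices to cover any finitely many pairs $(k_i,v_i)\in E$ with $v_i<1$ by a member of $\mathcal K$.

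Suppose this is impossible. The image of $\mathcal K$ under $\lambda\mapsto\big(\sum_m\lambda_mb_m(k_i,v_i)\big)_i$ is then disjoint from the orthant $\{x:x_i\ge b_N(k_i,v_i)\text{ for all }i\}$. Strict separation gives a nonzero $y\ge0$ with
$$C\Delta^\circ(E)\,\sup_m\sum_iy_i\,b_m(k_i,v_i)<\sum_iy_i\,b_N(k_i,v_i).$$
Scale $y$ so that the supremum is one. Then (8) holds. By (9) and Part (i), some preferent, non-associative compression fails with probability greater than $\Delta^\circ(E)$, a contradiction. This proves Theorem 2.

For Theorem 1, take $E=\{(k,v):\varepsilon_k<v\le1\}$. Then $\Delta(\varepsilon)\ge\Delta^\circ(E)\ge\Lambda^\circ(E)/C$. By Proposition 1, it remains to show that $\Lambda^\circ(E)\ge\Lambda(\varepsilon)$.

Let $\lambda$ cover $E$. For $m\ge k$ and $0<v<1$, we have $b_{m+1}(k,v)\le b_m(k,v)$ exactly when $(m+1)v\ge k$. There are two cases.

- If $\varepsilon_k<k/N$ for some $k$, apply (1) at $v=k/N$, where $b_m(k,v)$ is largest at $m=N$. This gives $\sum_m\lambda_m\ge1\ge\Lambda(\varepsilon)$.
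- Otherwise, $b_m\le b_N$ on $E$ for all $m\ge N$. Moving all the weight beyond $N$ onto $\lambda_N$ preserves (1), so again $\sum_m\lambda_m\ge\Lambda(\varepsilon)$.

This completes the proof. ∎

## A Proof of Lemma 7

We combine the parity invariant of the fifteen puzzle with the classical colouring of shift graphs [4].

For positions $i<j$, let $\ell(i,j)\in\{0,\dots,d-1\}$ be the most significant binary digit at which they differ. If $i<j<l$, then $\ell(i,j)\ne\ell(j,l)$, because $j$ has a one at the first of these digits and a zero at the second.

Label a punctured word $(R,y)$ by $(H_0,H_1,H_2)$, where
$$H_0=R+\#\{i<j:\ i,j\ne R,\ y_i>y_j\}\pmod 2.$$
For $a=1,2$, let $H_a$ be the sum modulo $d$ of $\ell(i,j)$ over all letters occurring more than $a$ times. Here $i$ and $j$ are the positions of occurrences number $a$ and $a+1$ of the letter.

Suppose two punctured words arise by deleting the same letter at positions $R<R'$ of a full word. Let $i_1<i_2<\cdots$ be the positions of that letter in the full word; there are at most four. Write $R=i_a$ and $R'=i_{a'}$.

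If $a'=a+1$, passing from one punctured word to the other moves this letter across $R'-R-1$ letters, all different from it. The number of inversions changes by $R'-R-1$ modulo two, while the deleted position changes by $R'-R$. Thus $H_0$ changes.

If $a'\ge a+2$, then $a\le2$. The letter contributes $\ell(i_{a+1},i_{a+2})$ to $H_a$ in the first word and $\ell(i_a,i_{a+1})$ in the second. All other contributions agree, so $H_a$ changes. ∎

## B Proofs of the corollaries

**Corollary 3.** By Theorem 1, there are covering weights $\lambda_0,\dots,\lambda_N$ of total at most $C\delta<1$. Move the term $m=N$ to the right side of (1) and divide by $1-\lambda_N$. This gives covering weights supported on $m<N$, and their total is no larger.

For these weights, the left side of (2) is at least one whenever $\varepsilon_k<v<1$. It is increasing in $v$ unless it vanishes identically, so $\varepsilon^\lambda_k\le\varepsilon_k$. ∎

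**Corollary 4.** Put $A=e^{-N\,\mathrm{kl}(\kappa/N\|u)}$, $\theta=\kappa/(Nu)\le1$ and $\lambda_m=A\,b_N(m,\theta)$. These weights have total $A$. Binomial thinning gives $\sum_m\lambda_mb_m(k,v)=A\,b_N(k,\theta v)$. For $v<1$, the ratio
$$\frac{b_N(k,v)}{b_N(k,\theta v)}=\theta^{-k}\Big(\frac{1-v}{1-\theta v}\Big)^{N-k}$$
is nondecreasing in $k$, nonincreasing in $v$, and equal to $A$ at $(\kappa,u)$. The weights therefore cover all pairs with $k\le\kappa$ and $v>u$. Proposition 1 gives the upper bound.

For the lower bound, use the packing $\mathcal A$ of type $(\kappa,v)$ and let $v\downarrow u$. By (3) and (12), the supremum is at least $\frac\gamma8\sqrt{\kappa/2}\;b_N(\kappa,u)$. Stirling's bounds give $b_N(\kappa,u)=A\,b_N(\kappa,\kappa/N)\ge A/\sqrt{8\kappa}$. The supremum is thus at least $\gamma A/32\ge A/C$. ∎

## C The constant cannot be one

Let $N\ge2$, $\varepsilon_1=u\in(0,1)$, and $\varepsilon_k=1$ for $k\ne1$. We may assume the distribution is atomless. Indeed, by the augmentation in [3], reproduced in [10, App. B], any preferent compression can be coupled with a preferent compression of atomless samples having the same size and no smaller probability of change.

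Let $a(t)$ be the probability of the set of $z$ with $c(\{z\})=\{z\}$ and $\phi(\{z\})\le t$. Of any two distinct points in this set, at least one changes the compression of the other. Hence $a(t)^2/2\le t\,a(t)$, that is, $a(t)\le2t$.

By preference, $c(\mathbf D_N)=\{\mathbf z_1\}$ requires that $c(\{\mathbf z_1\})=\{\mathbf z_1\}$ and that no other sample changes this compression. Integration by parts gives
$$\Delta(\varepsilon)\le N\int_u^12t\,(N-1)(1-t)^{N-2}\,dt\le2(Nu+1)(1-u)^{N-1}.$$
On the other hand, $m(1-u)^m\le1/(eu)$ for all $m$. Letting $v\downarrow u$ in (1) with $k=1$ gives $\Lambda(\varepsilon)\ge eNu(1-u)^N$. Taking $u=N^{-1/2}$ and $N\to\infty$ shows that any constant in Theorem 1 is at least $e/2$. ∎
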